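# Reconstruction of a multinormal covariance matrix from an off-centre spherical truncation: the $v^{-1/4}$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-mean normal vector in $v$ dimensions, truncated to a Euclidean ball with known square radius $\rho$ and known centre $b$. We ask whether the covariance matrix of the truncated vector, given without its mean, determines the full covariance matrix $\Sigma$. Palombi, Toti and Filippini proved that it does for $b=0$. We find, up to absolute constants, how far the ball can be moved. If $|b|^2\le c_0\rho/\sqrt v$, the reconstruction is unique for every $\Sigma$. If $v\ge2$ and $|b|^2\ge C_0\rho/\sqrt v$, there are pairs of matrices with exactly the same truncated covariance whose largest eigenvalues differ by an arbitrarily large factor, and this ambiguity occupies an open set. The critical ratio of offset to radius is therefore of order $v^{-1/4}$.

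## 1 Introduction

Tallis [1] showed that truncating $X\sim\mathcal N_v(0,\Sigma)$ to one of its own level ellipsoids multiplies the covariance matrix by a known scalar. Palombi, Toti and Filippini [2] studied the harder case of a centred Euclidean ball. They proved that the truncated covariance matrix still determines $\Sigma$ [2, Prop. 4.3], and they recovered $\Sigma$ by a fixed point iteration. The inequalities behind that iteration were investigated in ref. [3] and proved by Mukerjee and Ong [4]. A perturbative inversion was developed in ref. [5].

Sect. 2.3 of ref. [2] poses the same inverse problem for a general convex region. Perhaps the smallest step in that direction is to move the ball. We set
$$
\mathcal B_v(\rho;b)\equiv\{x\in\mathbb R^v:\ |x-b|^2\le\rho\},\qquad
\mathfrak S_b(\Sigma)\equiv\operatorname{cov}\big(X\,|\,X\in\mathcal B_v(\rho;b)\big),
$$
with $\Sigma$ positive definite, and we ask for which offsets $b$ the map $\mathfrak S_b$ is injective.

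The direct problem is well understood. Ruben's expansion [6] allows for an offset, and Arismendi and Broda [7] treat truncated moments over ellipsoidal regions. The known solutions of the inverse problem use more data than $\mathfrak S_b$. The likelihood method of ref. [8] uses the truncated mean as well, and the methods of refs. [9, 10] also use higher moments.

When the truncated mean is available, uniqueness is elementary. Indeed, moving $\Sigma^{-1}$ in a direction $H\neq0$ changes the truncated expectation of $X^{\rm T}HX$ at the rate $-\frac12\operatorname{var}(X^{\rm T}HX)<0$. This settles the covariance problem for all origin-symmetric regions, where the truncated mean vanishes. For a ball with $b\ne0$ and $v\geq2$, we know of no earlier uniqueness theorem or counterexample.

We prove that there are absolute constants $c_0,C_0>0$ such that, for all $v\ge2$,
$$
|b|^2\le c_0\frac{\rho}{\sqrt v}\ \Rightarrow\ \mathfrak S_b\text{ is injective},\qquad
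|b|^2\ge C_0\frac{\rho}{\sqrt v}\ \Rightarrow\ \mathfrak S_b\text{ is not injective}.
$$
The first statement reaches well beyond small perturbations of the centred case: for $\Sigma=I$ and $\rho=v$, it allows offsets of order $v^{1/4}$ standard deviations. The second shows that, in high dimension, uniqueness is lost when the offset is a vanishing fraction of the radius. Beyond that point, no procedure based on $\mathfrak S_b$ can recover the largest eigenvalue of every $\Sigma$ within a fixed factor, even from exact data.

In sect. 2 we indicate how offsets arise in the examples of ref. [2]. Sect. 3 contains the basic moment estimates. In sect. 4 we prove uniqueness under a dimension-free condition on the data, leaving one Fourier estimate to Appendix A. The counterexample is constructed in sect. 5, and sect. 6 concludes.

## 2 Motivating examples

The first example of ref. [2] is a Gaussian particle beam entering a circular pipeline. If the axis of the pipeline is displaced from that of the beam, the spatial covariance of the surviving particles is $\mathfrak S_b(\Sigma)$.

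The second example selects compositional observations lying close to an estimated centre. In log-ratio coordinates this is a spherical truncation. If the centre is the mean of an independent sample of size $N$, the offset has mean square $\operatorname{tr}\Sigma/N$. For $\rho$ comparable to $\operatorname{tr}\Sigma$, this is of threshold size when $N$ is of order $\sqrt v$.

Throughout the paper $b$ is known. The counterexample applies a fortiori when it is not.

## 3 Definitions and set-up

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We use five standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [11].
- **(F2)** Truncating $\mathcal N_v(0,\Sigma)$ to a convex set gives a covariance matrix $\preceq\Sigma$ [12].
- **(F3)** A real random variable $\xi$ with log-concave law satisfies $\|\xi\|_{L^8}\lesssim\|\xi\|_{L^2}$ [13].
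- **(F4)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/16$ on $[-1/9,1/9]$ [14, Lemma 5.5 and Thm. 5.14].
- **(F5)** Let $\xi>0$ have a log-concave survival function, and let $\xi^*$ be exponential with the same mean. Then $\mathbb E\phi(\xi)\le\mathbb E\phi(\xi^*)$ for convex $\phi$. For $\phi(t)=t^2$ the inequality is strict unless $\xi$ is exponential. Both claims follow from the single crossing of the two survival functions [15, ch. 4].

In this section, in sect. 4 and in Appendix A, we rescale so that $\rho=1$. The symbols $\mathbb E,\mathbb P$ refer to the truncated law, and $\mathbb E_0,\mathbb P_0$ to untruncated laws. We denote the eigenvalues of $\Sigma$ by $\lambda_k$ and put
$$
\Theta=\Sigma^{-1},\quad Y=X-b,\quad S=1-|Y|^2,\quad s=\mathbb ES,\quad m=\mathbb EY,\quad d=\mathbb EX=m+b.
$$
We call $S$ the *slack*. With $\mathfrak S=\mathfrak S_b(\Sigma)$, we have
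$$
1-\operatorname{tr}\mathfrak S=s+|m|^2.\tag{3.1}
$$
By (F1), the function $F(x)=\mathbb P_0(|Y|^2\le x)$ is log-concave. Since $\mathbb P(S>t)=F(1-t)/F(1)$, (F5) gives
$$
\|S\|_{L^8}\lesssim s,\qquad \mathbb E\,e^{-\theta S/2}\le(1+\theta s/2)^{-1}\quad(\theta>0).\tag{3.2}
$$

### 3.1 First and second truncated moments

**Proposition 3.1 (Moment bounds).** *We have*
$$
|m|\le|b|,\qquad d^{\rm T}(\Theta+s^{-1}I)\,d\le |b|^2/s.
$$
*In an eigenbasis of $\Sigma$, there is a diagonal matrix $\Delta$ such that*
$$
0\le\Delta_{kk}\le\min(\lambda_k,s/2),\qquad \|\mathbb E\,YY^{\rm T}-\Delta\|_F\le|b|^2 .
$$

*Proof.* We work in an eigenbasis and add chi-square degrees of freedom, as in [2, Thm. 5.1]. Let $V_k,V_k'$ be exponential variables with mean $2\lambda_k$, independent of one another and of $Y$.

Tilting the untruncated law by $e^{-w|Y|^2/2}$, with $w\geq0$, keeps the coordinates independent. It multiplies both the mean $-b_k$ and the variance $\lambda_k$ of $Y_k$ by $(1+w\lambda_k)^{-1}=\mathbb E_0e^{-wV_k/2}$. Uniqueness of Laplace transforms therefore yields
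$$
m_k=-b_k\,\mathbb P(V_k\le S),\qquad
\mathbb E\,Y_jY_k=\delta_{jk}\lambda_k\mathbb P(V_k\le S)+b_jb_k\,\mathbb P(V_j+V_k'\le S).
$$
Since $\mathbb P(V_k\le S)=1-\mathbb Ee^{-S/(2\lambda_k)}\le\min\{1,s/(2\lambda_k)\}$, the claims on $m$ and $\Delta$ follow.

Finally, $d_k=b_k\mathbb Ee^{-S/(2\lambda_k)}$. The bound on $d$ follows from eq. (3.2) and from $1+z\le(1+z/2)^2$ with $z=s/\lambda_k$. ∎

### 3.2 A saddle point representation

We use the exponential tilting of Daniels [16], in the way Kume and Wood [17] do for distributions on the sphere. For $\tau>0$, put
$$
R=(\Theta+\tau^{-1}I)^{-1},\qquad n=-R\Theta b=-(I-R/\tau)\,b.\tag{3.3}
$$
Then $0\prec R\prec\tau I$ and $|n|\le|b|$. Let $G\sim\mathcal N_v(n,R)$, let $V$ be an independent exponential variable with mean $2\tau$, and set $W=|G|^2+V$.

On $\{|y|^2\le x\}$, the joint density of $(G,W)$ at $(y,x)$ is proportional to $e^{-x/(2\tau)}$ times the untruncated density of $Y$ at $y$. This has two consequences:

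- *i)* conditionally on $W=1$, the pair $(G,V)$ has the truncated law of $(Y,S)$;
- *ii)* $W$ has the log-concave density $f(x)\propto e^{-x/(2\tau)}F(x)$.

The mean of $W$ is $\operatorname{tr}R+|n|^2+2\tau$. Diagonalizing $\Theta$ shows that it increases strictly from $0$ to $\infty$ with $\tau$. We define the *saddle point* $\tau(\Theta)$ by
$$
\operatorname{tr}R+|n|^2+2\tau=1.\tag{3.4}
$$

**Proposition 3.2 (Size of the slack).** *At the saddle point, $\tau/80\le s\le32\tau$ and $\|\mathfrak S\|_F\le32\|R\|_F+|b|^2$.*

*Proof.* By *ii)*,
$$
s=\int_0^\infty e^{-t/(2\tau)}\,\frac{f(1-t)}{f(1)}\,dt .
$$
The variable $W$ has mean $1$ and standard deviation at least $2\tau$. By (F4), the ratio of densities is at most $16$ for all $t$, and at least $1/16$ for $t\le2\tau/9$. Since $1-e^{-1/9}\ge1/10$, the bounds on $s$ follow.

The eigenvalues of $R$ are $r_k=\lambda_k\tau/(\lambda_k+\tau)$, so $\min(\lambda_k,s/2)\le32r_k$. The last claim now follows from Proposition 3.1 and $0\preceq\mathfrak S\preceq\mathbb EYY^{\rm T}$. ∎

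## 4 Uniqueness of the reconstruction below the threshold

**Theorem 4.1 (Uniqueness).** *There is an absolute constant $c_0>0$ with the following property. Let $v\ge1$, $\rho>0$ and $b\in\mathbb R^v$. If*
$$
|b|^2\le c_0\big(\rho-\operatorname{tr}\mathfrak S+\|\mathfrak S\|_F\big),\tag{4.1}
$$
*then the equation $\mathfrak S_b(\Sigma)=\mathfrak S$ has at most one positive definite solution. In particular, $\mathfrak S_b$ is injective whenever $|b|^2\le c_0\rho/\sqrt v$.*

The proof rests on two propositions, according to the size of $s$ relative to $|b|^2$. For a large slack, the monotonicity argument of sect. 1 survives the subtraction of the mean. For a small slack, eq. (4.1) forces $W$ to be a sum of many small terms, and we compare two solutions through their saddle points.

**Proposition 4.1 (Large slack).** *There is an absolute constant $K\ge2$ such that, if $s\ge K|b|^2$ at $\Theta$, then for every symmetric $H\ne0$,*
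$$
\frac{d}{dt}\Big|_{t=0}\operatorname{tr}\Big[H\,\mathfrak S_b\big((\Theta+tH)^{-1}\big)\Big]<0 .
$$

*Proof.* Put $q=X^{\rm T}HX$ and $\beta^2=\operatorname{var}(d^{\rm T}HX)=d^{\rm T}H\mathfrak SHd$. Since $\operatorname{tr}(H\mathfrak S)=\mathbb Eq-d^{\rm T}Hd$, the derivative equals
$$
-\tfrac12\operatorname{var}q+\operatorname{cov}(q,d^{\rm T}HX)\ \le\ -\tfrac12\operatorname{var}q+\beta\sqrt{\operatorname{var}q}.
$$
As $\operatorname{var}q>0$, it suffices to prove that, whenever $s\ge2|b|^2$,
$$
\beta\lesssim |b|\,s^{-1/2}\sqrt{\operatorname{var}q}.\tag{4.2}
$$

Let $P=\Theta+s^{-1}I$ and $|w|_P^2=w^{\rm T}Pw$. Proposition 3.1 gives $\mathfrak S\preceq\mathbb EYY^{\rm T}\preceq sI$ and $|d|_P\le|b|/\sqrt s\le1$. Together with (F2), the first bound yields $P\preceq2\mathfrak S^{-1}$. Hence the vector $a=\mathfrak SHd$ satisfies
$$
|a|_P^2\le2\beta^2,\qquad \partial_a\partial_d\,q=2\beta^2 ,
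$$
where $\partial_a,\partial_d$ are directional derivatives in $x$.

We now integrate by parts against a weight vanishing on the boundary, as in Stein's method of moments [9]. Both $S^2$ and its gradient vanish on the sphere, so two integrations by parts give
$$
2\beta^2\,\mathbb ES^2=\mathbb E\big[(q-\mathbb Eq)\,\Xi\big],\tag{4.3}
$$
where
$$
\begin{aligned}
\Xi={}&8(a^{\rm T}Y)(d^{\rm T}Y)-4S\,a^{\rm T}d+4S\big[(a^{\rm T}Y)(d^{\rm T}\Theta X)+(d^{\rm T}Y)(a^{\rm T}\Theta X)\big]\\
&+S^2\big[(a^{\rm T}\Theta X)(d^{\rm T}\Theta X)-a^{\rm T}\Theta d\big].
\end{aligned}
$$
For every vector $w$, (F2) and (F3) imply
$$
\|w^{\rm T}Y\|_{L^8}\lesssim\sqrt s\,|w|\le s|w|_P,\qquad
\|w^{\rm T}\Theta X\|_{L^8}\lesssim\sqrt{w^{\rm T}\Theta w}+|w^{\rm T}\Theta d|\le2|w|_P .
$$
Moreover, $|a^{\rm T}d|\le s|a|_P|d|_P$ and $|a^{\rm T}\Theta d|\le|a|_P|d|_P$. Hölder's inequality and eq. (3.2) then give
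$$
\|\Xi\|_{L^2}\lesssim s^2|a|_P|d|_P\lesssim s^2\beta\,|b|\,s^{-1/2}.
$$
Inserting this and $\mathbb ES^2\ge s^2$ into eq. (4.3) proves eq. (4.2). ∎

**Proposition 4.2 (Small slack).** *There is an absolute constant $\eta\in(0,1/4]$ with the following property. Let $\Theta_0,\Theta_1$ give the same truncated covariance matrix, and let $(R_i,\tau_i)$ be their saddle point parameters. Suppose that some $h\ge|b|^2$ satisfies*
$$
\tau_i\le h,\qquad\|R_i\|_F\ge2h/\eta\qquad(i=0,1).
$$
*Then $\Theta_0=\Theta_1$.*

The proof is given in Appendix A.

*Proof of Theorem 4.1.* Let $\Theta_0,\Theta_1$ be the inverses of two solutions, and put $\tau_*=\min(\tau_0,\tau_1)$.

*Case 1: $\tau_*\ge160K|b|^2$.* Eq. (3.4) gives
$$
\operatorname{tr}(\Theta_i+\tau_*^{-1}I)^{-1}\le1-2\tau_*\qquad(i=0,1).
$$
The trace of the inverse is convex, so the same bound holds for $\Theta_t=(1-t)\Theta_0+t\Theta_1$. At $\Theta_t$ and $\tau=\tau_*/2$, the l.h.s. of eq. (3.4) is therefore at most $1-2\tau_*+|b|^2+\tau_*\le1$. Thus $\tau(\Theta_t)\ge\tau_*/2$, and Proposition 3.2 gives $s\ge K|b|^2$ along the whole segment.

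If $H=\Theta_1-\Theta_0$ were non-zero, Proposition 4.1 would make $\operatorname{tr}[H\mathfrak S_b(\Theta_t^{-1})]$ strictly decreasing on $[0,1]$. Its endpoint values agree, so $H=0$.

*Case 2: $\tau_*<160K|b|^2$.* Eq. (3.1) and $|m_i|\le|b|$ give $|s_0-s_1|\le|b|^2$. By Proposition 3.2,
$$
s_i\le(5120K+1)|b|^2,\qquad \tau_i\le h\equiv80(5120K+1)|b|^2\qquad(i=0,1).
$$
In particular, $1-\operatorname{tr}\mathfrak S\le h$. Eq. (4.1) and Proposition 3.2 now imply
$$
|b|^2/c_0\le2h+32\|R_i\|_F.
$$
Since $h/|b|^2$ is an absolute constant, a small enough $c_0$ ensures $\|R_i\|_F\ge2h/\eta$. Proposition 4.2 then gives $\Theta_0=\Theta_1$.

Finally, every matrix $\mathfrak S$ in the range of $\mathfrak S_b$ satisfies $\operatorname{tr}\mathfrak S\le\rho$ and $\|\mathfrak S\|_F\ge\operatorname{tr}\mathfrak S/\sqrt v$. The bracket in eq. (4.1) is then at least $\rho/\sqrt v$, which proves the last assertion. ∎

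## 5 On the ill-posedness of the reconstruction above the threshold

**Theorem 5.1 (Unbounded ambiguity).** *There is an absolute constant $C_0$ with the following property. Let $v\ge2$, $\rho>0$, $|b|^2\ge C_0\rho/\sqrt v$ and $M>1$. Then there is a non-empty open set of positive definite matrices $\Sigma'$, for each of which some positive definite $\Sigma$ satisfies*
$$
\mathfrak S_b(\Sigma)=\mathfrak S_b(\Sigma'),\qquad\lambda_{\max}(\Sigma')>M\lambda_{\max}(\Sigma).
$$

In the construction, $v-2$ coordinates use up almost all of the square radius. The other two are left with a disc of square radius of order $\rho/\sqrt v$, compared with which the offset is large. A small change of $\Sigma^{-1}$ then acts on that disc as a linear exponential tilt. We show that tilts in two orthogonal directions can produce the same covariance.

### 5.1 Choice of the family

After rescaling and rotating, we may assume
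$$
k=v-2,\qquad\rho=k+\sqrt v,\qquad b=-Lv^{1/4}e_1,\quad L>0 .
$$
Since $v/2\le\rho\le 2v$, the hypothesis gives $L^2\ge C_0/2$. By choosing $C_0$ large, we can make $\epsilon\equiv L^{-1/2}$ smaller than any prescribed absolute constant.

Write $X-b=(v^{1/4}y,Z)$ with $y\in\mathbb R^2$ and $Z\in\mathbb R^k$, and put $U=(\rho-|Z|^2)/\sqrt v$. The ball becomes $\{|y|^2\le U\}$. Let $\nu$ be the probability measure on the ball with density proportional to $e^{-|Z|^2/2}$. For a symmetric $2\times2$ matrix $A$ and a real number $\gamma$, we consider
$$
\Sigma^{-1}=v^{-1/2}A\ \oplus\ (1-\gamma/\sqrt v)\,I_k .\tag{5.1}
$$
Relative to $\nu$, the truncated law has density proportional to
$$
\exp\big\{\xi^{\rm T}y-\tfrac12y^{\rm T}Ay-\tfrac12\gamma U\big\},\qquad\xi=LAe_1 .\tag{5.2}
$$
By rotational symmetry in $Z$,
$$
\mathfrak S_b(\Sigma)=\sqrt v\,\operatorname{cov}(y)\ \oplus\ k^{-1}(\rho-\sqrt v\,\mathbb EU)\,I_k .
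$$
It is therefore enough to match $\mathcal M\equiv(\operatorname{cov}(y),\mathbb EU)$. Through eq. (5.2), we regard $\mathcal M$ as a function of independent variables $(\xi,A,\gamma)$.

When $v=2$, we have $U=1$. In that case $Z$, $\gamma$ and the last component of each map below are to be omitted.

### 5.2 Expansion of the truncated covariance matrix

For a symmetric $2\times 2$ matrix $B$ and a real number $\beta$, define
$$
J(B,\beta)=\operatorname{cov}_\nu\big((yy^{\rm T},U),\ y^{\rm T}By+\beta U\big).
$$
We also set $u_j=\mathbb E_\nu U^j$ and $\kappa=3u_1^2/(4u_2)\le3/4$.

**Proposition 5.1 (Uniformity in the dimension).** *Near the origin, the derivatives of $\mathcal M$ of any fixed order are bounded uniformly in $v$. Moreover, $\|J^{-1}\|\lesssim1$ and $2\kappa-1\gtrsim1$. For $v\geq 3$, also $\operatorname{var}_\nu U\gtrsim1$.*

*Proof.* Let $Z$ be standard normal under $\mathbb P_0$. Then $\mathbb E_0U=1$ and, for $t\ge0$,
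$$
\mathbb E_0e^{t(U-1)}=e^{tk/\sqrt v}(1+2t/\sqrt v)^{-k/2}\le e^{t^2}.
$$
Under $\nu$, the law of $U$ has density $U_+/\mathbb E_0U_+\le U_+$ relative to its law under $\mathbb P_0$. Given $U$, the vector $y$ is uniform on the disc $|y|^2\le U$. Thus $U$ and $|y|^2$ have uniformly bounded exponential moments. The normalization of eq. (5.2) is bounded below by Jensen's inequality. This proves the first claim.

As $v\to\infty$, the law of $U$ under $\mathbb P_0$ tends to $\mathcal N(1,2)$. We use this limit to define $\nu$ for $v=\infty$. All moments of $(y,U)$ converge, so it suffices to check the remaining claims as strict positivity statements for each $v\le\infty$.

For $v\ge3$, the pair $(y,U)$ has a density on $\mathbb R^3$, so $J$ is positive definite and $\operatorname{var}_\nu U>0$. For $v=2$, the same argument applies to $J$ with $y$ alone.

Finally, $|y|^2$ has a density proportional to $\mathbb P_0(U\ge r)$ on $r\geq0$. This density is not exponential. By (F1) it is log-concave, and so is its survival function. Thus (F5) gives
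$$
u_2/3=\mathbb E_\nu|y|^4<2(\mathbb E_\nu|y|^2)^2=u_1^2/2,
$$
which is $\kappa>1/2$. ∎

We parametrize the family by $p=(x_1,x_2,t,g)$, setting
$$
A=\begin{pmatrix}\epsilon^3x_1&\epsilon^3x_2\\ \epsilon^3x_2&\epsilon^2t\end{pmatrix},\qquad\gamma=\epsilon^2g .\tag{5.3}
$$
Then $\xi=LAe_1=\epsilon x$, where $x=(x_1,x_2)^{\rm T}$. We define
$$
\Psi_\epsilon(p)=-2\epsilon^{-2}J^{-1}\big[\mathcal M(\xi,A,\gamma)-\mathcal M(0)\big].
$$

**Proposition 5.2 (Limiting map).** *On bounded sets of $p$, and uniformly in $v$, we have $\Psi_\epsilon=\Psi_0+O(\epsilon)$ in the $C^1$ norm, where*
$$
\Psi_0(p)=\big(t\,e_2e_2^{\rm T}+(2\kappa-1)\,xx^{\rm T}+\kappa|x|^2I,\ \ g-\kappa|x|^2\big).
$$

*Proof.* The measure $\nu$ is even in $y$, and $\mathbb E_\nu yy^{\rm T}=u_1I/4$. Taylor's formula in $\epsilon$ gives
$$
\mathcal M-\mathcal M(0)=\tfrac12J(\xi\xi^{\rm T}-A,\,-\gamma)-\frac{u_1^2}{16}\,(\xi\xi^{\rm T},0)+O(\epsilon^3).\tag{5.4}
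$$
The second term comes from subtracting $(\mathbb Ey)(\mathbb Ey)^{\rm T}$. By Proposition 5.1, the remainder bound also holds after one differentiation in $p$.

On the disc we have
$$
\mathbb E_\nu[yy^{\rm T}\,|\,U]=\frac U4I,\qquad
\mathbb E_\nu[yy^{\rm T}\,y^{\rm T}By\,|\,U]=\frac{U^2}{24}\big(2B+(\operatorname{tr}B)I\big).
$$
It follows that
$$
J\big(B,-\tfrac14\operatorname{tr}B\big)=\frac{u_2}{12}\big(B-\tfrac14(\operatorname{tr}B)I,\ 0\big).
$$
The choice $B=\xi\xi^{\rm T}+\frac12|\xi|^2I$ yields
$$
J^{-1}(\xi\xi^{\rm T},0)=\frac{12}{u_2}\big(\xi\xi^{\rm T}+\tfrac12|\xi|^2I,\ -\tfrac12|\xi|^2\big).
$$
Applying $-2\epsilon^{-2}J^{-1}$ to eq. (5.4) proves the claim. ∎

### 5.3 Proof of Theorem 5.1

*Two solutions in the limit.* Put $\kappa'=3\kappa-1$. The matrix entries $(1,1)$, $(1,2)$, $(2,2)$ and the last component of $\Psi_0$ are
$$
\kappa'x_1^2+\kappa x_2^2,\qquad(2\kappa-1)x_1x_2,\qquad t+\kappa x_1^2+\kappa'x_2^2,\qquad g-\kappa|x|^2 .
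$$
They take the same values $(\kappa\kappa',\,0,\,\kappa^2+\kappa'^2,\,0)$ at the two points
$$
p_1=(\sqrt\kappa,\ 0,\ \kappa'^2,\ \kappa^2),\qquad p_2=(0,\ \sqrt{\kappa'},\ \kappa^2,\ \kappa\kappa').
$$
The Jacobian determinant at $p_1$ is $2(2\kappa-1)\kappa\kappa'\gtrsim1$.

*Two exact solutions.* For $0<\zeta\le\epsilon$, let
$$
p'=p_2+(\epsilon\kappa'/\kappa^2+\zeta,\ 0,\ 0,\ 0).
$$
Then $\Psi_\epsilon(p')=\Psi_\epsilon(p_1)+O(\epsilon)$. Consider the map
$$
p\ \mapsto\ p-[D\Psi_0(p_1)]^{-1}\big(\Psi_\epsilon(p)-\Psi_\epsilon(p')\big).
$$
It moves $p_1$ by $O(\epsilon)$, and its derivative is $O(\epsilon+|p-p_1|)$. For small $\epsilon$, it is therefore a contraction of a ball of radius $O(\epsilon)$ about $p_1$. Its fixed point $p=p_1+O(\epsilon)$ satisfies $\Psi_\epsilon(p)=\Psi_\epsilon(p')$ exactly.

Let $A$ and $A'$ correspond to $p$ and $p'$. The matrix in eq. (5.3) has determinant $\epsilon^5(x_1t-\epsilon x_2^2)$. Hence
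$$
\det A\asymp\epsilon^5,\qquad\det A'=\epsilon^5\kappa^2\zeta,\qquad\operatorname{tr}A\asymp\operatorname{tr}A'\asymp\epsilon^2 .
$$
Both values of $\gamma$ are $O(\epsilon^2)$. Eq. (5.1) thus defines positive definite matrices $\Sigma,\Sigma'$ with the same truncated covariance, and
$$
\lambda_{\max}(\Sigma)\asymp\sqrt v\,\epsilon^{-3},\qquad\lambda_{\max}(\Sigma')\asymp\sqrt v\,\epsilon^{-3}\zeta^{-1}.
$$
The ratio exceeds $M$ when $\zeta$ is small enough.

*Openness.* It remains to show that the differential of $\mathfrak S_b$ at $\Sigma$ is invertible on all symmetric matrices. The inverse function theorem then gives every matrix close to $\Sigma'$ a partner close to $\Sigma$.

As a function of $\Sigma^{-1}$, the truncated covariance has differential
$$
H\mapsto-\tfrac12\operatorname{cov}\big((X-\mathbb EX)(X-\mathbb EX)^{\rm T},\ X^{\rm T}HX\big).
$$
By orthogonal symmetry in $Z$, this map preserves the following three complementary subspaces. Only the first is present for $v=2$, and the second is absent for $v=3$.

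- *i)* On matrices $B\oplus\beta I_k$ it is invertible, because $D\Psi_\epsilon(p)$ is.
- *ii)* On traceless matrices supported in the $Z$ block it is multiplication by $-\mathbb EZ_1^2Z_2^2\ne0$.
- *iii)* On the off-diagonal $2\times k$ blocks it is left multiplication by $-\sqrt v\,N$, where

$$
N=\mathbb E\big[\chi\,(y-\mathbb Ey)(y-Le_1)^{\rm T}\big],\qquad\chi=\frac{|Z|^2}{k}=1+\frac{\sqrt v}{k}(1-U).
$$

To see that $N$ is invertible, write
$$
N=\mathbb E\big[\chi\,(y-\mathbb Ey)y^{\rm T}\big]+\frac{L\sqrt v}{k}\operatorname{cov}(y,U)\,e_1^{\rm T}.
$$
The first term is $\chi_0I+O(\epsilon)$, where $\chi_0=\mathbb E_\nu[\chi U]/4$. We have $\chi_0\asymp1$, because it is positive for each $v$ and has a positive limit. In the second term,
$$
\operatorname{cov}(y,U)=\tfrac14\epsilon\sqrt\kappa\,\operatorname{var}_\nu(U)\,\big(e_1+O(\epsilon)\big).
$$
Thus $N=\chi_0I+O(\epsilon)+\Lambda(e_1+O(\epsilon))e_1^{\rm T}$ for some $\Lambda>0$. Consequently, $\det N=(\chi_0+\Lambda)(\chi_0+O(\epsilon))>0$. ∎

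**Remark 5.1.** At the threshold, the probability content of the ball in this example does not vanish as $v\to\infty$. For the family (5.1) it equals
$$
\frac{\sqrt{\det A}}{2}\,e^{-L^2A_{11}/2}\,\frac{\mathbb E_0U_+}{\mathbb E_0e^{-\gamma U/2}}\int e^{\xi^{\rm T}y-y^{\rm T}Ay/2-\gamma U/2}\,d\nu\ \asymp\ \sqrt{\det A}\;e^{-x_1/(2\epsilon)}.
$$
When $|b|^2=C_0\rho/\sqrt v$, we have $\epsilon\asymp1$ and can take $\zeta\asymp1/M$. The content is then $\gtrsim1$ under $\Sigma$ and $\gtrsim M^{-1/2}$ under $\Sigma'$.

**Remark 5.2.** We have $\operatorname{cov}_\nu(y_1^2,y_2^2)=u_2(1-2\kappa)/24$. The non-degeneracy condition $\kappa>1/2$ is therefore a strict square correlation inequality, of the same kind that drives the centred iteration in refs. [2, 4].

## 6 Conclusions

We have determined the order of the largest offset that the uniqueness theorem of ref. [2] tolerates. For $v\ge2$, a known zero mean and a known ball, the truncated covariance matrix determines $\Sigma$ up to offsets of a small constant times $v^{-1/4}$ radii. At every offset beyond a large constant times $v^{-1/4}$ radii, there are data for which even the order of magnitude of $\lambda_{\max}(\Sigma)$ is undetermined. Recording the truncated mean removes the ambiguity.

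We have not optimized $c_0$ and $C_0$, and we do not know whether the rescaled critical offset has a limit as $v\to\infty$. Theorem 4.1 concerns uniqueness only; we have not studied iterative schemes for $b\ne0$.

## Appendix A. Proof of Proposition 4.2

Assume $\tau_0\le\tau_1$, and interpolate $(R,\tau)$ linearly between $(R_0,\tau_0)$ and $(R_1,\tau_1)$. A dot denotes the derivative along this segment, parametrized by $[0,1]$. We put
$$
D=\|R_1-R_0\|_F,\qquad T=\tau_1-\tau_0\geq0,\qquad\sigma=\|R\|_F .
$$
At every point of the segment we have $0\prec R\prec\tau I$. We can therefore define $n$, $G$, $V$, $W$ as in sect. 3.2, and $W$ has a log-concave density $f$. Eq. (3.4) need only hold at the endpoints.

Since $R\succeq R_i/2$ for at least one $i$, the hypotheses give
$$
|n|^2\le h,\qquad\tau\le\tau_1\le h\le\eta\sigma .\tag{A.1}
$$
The implied constants below do not depend on $\eta\le1/4$.

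**Fourier averages.** For $\omega=iu$ with $u\in\mathbb R$, let $Q=(I+\omega R)^{-1}$. Then $\|Q\|\le1$ and $\|Q-I\|\le|u|\tau$. The function $\Phi(u)=\mathbb E_0e^{-\omega(W-\mathbb E_0W)/2}$ satisfies
$$
\log\Phi=\tfrac12\operatorname{tr}\big[\omega R-\log(I+\omega R)\big]+\tfrac12\omega^2n^{\rm T}RQn+\omega\tau-\log(1+\omega\tau).\tag{A.2}
$$
We define $\langle g\rangle=\int g\,\Phi\,du\big/\int\Phi\,du$.

We have $\operatorname{var}W=2\sigma^2+4n^{\rm T}Rn+4\tau^2\le3\sigma^2$. Fourier inversion and (F4) then give
$$
\int\Phi\,du=4\pi f(\mathbb E_0W)\gtrsim1/\sigma .
$$
The eigenvalues $r_j$ of $R$ are at most $\sigma/4$, and their squares sum to $\sigma^2$. By concavity of the logarithm,
$$
|\Phi(u)|\le\prod_j(1+u^2r_j^2)^{-1/4}\le(1+u^2\sigma^2/16)^{-4}.
$$
Let $|g|$ denote the Euclidean or Frobenius norm of a scalar, vector or matrix function $g$. The last two estimates show that, for $0\le j\le4$,
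$$
|g(u)|\le A|u|^j\quad\Longrightarrow\quad|\langle g\rangle|\lesssim A\sigma^{-j}.\tag{A.3}
$$

**The equations at the endpoints.** Under the tilt $e^{-\omega W/2}$, the Gaussian vector $G$ has formal mean $Qn$ and covariance $RQ$, while $V$ has formal mean $2\tau/(1+\omega\tau)$. At the endpoints $\mathbb E_0W=1$. Property *i)* of sect. 3.2 and Fourier inversion therefore give, at both endpoints,
$$
m=\langle Qn\rangle,\qquad\mathbb EYY^{\rm T}=\langle RQ+Qnn^{\rm T}Q\rangle,\qquad s=\Big\langle\frac{2\tau}{1+\omega\tau}\Big\rangle .
$$
Put $g_1=R(Q-I)$, $\ell=(Q-I)n$ and $g_2=2\tau/(1+\omega\tau)-2\tau$. Using eq. (3.1), we obtain at the endpoints
$$
\mathfrak S=R+\mathcal E,\qquad1-\operatorname{tr}\mathfrak S=2\tau+|n|^2+\mathcal F,\tag{A.4}
$$
where
$$
\mathcal E=\langle g_1\rangle+\langle\ell\ell^{\rm T}\rangle-\langle\ell\rangle\langle\ell\rangle^{\rm T},\qquad
\mathcal F=\langle g_2\rangle+2n^{\rm T}\langle\ell\rangle+|\langle\ell\rangle|^2 .
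$$
These two formulas define $\mathcal E$ and $\mathcal F$ along the whole segment. All the averages are real, by the symmetry $u\to-u$.

**Variation of the remainders.** We have
$$
\dot Q=-\omega Q\dot RQ,\qquad (RQ)^{\displaystyle\cdot}=Q\dot RQ,\qquad|\dot n|\le\sqrt h\,(D+T)/\tau .
$$
Differentiating eq. (A.2) gives
$$
\psi\equiv\frac{\dot\Phi}{\Phi}=\omega^2\Big[\tfrac12\operatorname{tr}(RQ\dot R)+n^{\rm T}RQ\dot n+\tfrac12n^{\rm T}Q\dot RQn+\frac{\tau T}{1+\omega\tau}\Big],
$$
so that $|\psi|\lesssim u^2(\sigma D+hT)$. By dominated convergence,
$$
\langle g\rangle^{\displaystyle\cdot}=\langle\dot g\rangle+\langle g\psi\rangle-\langle g\rangle\langle\psi\rangle.
$$
If $|g|\le A|u|^j$ and $|\dot g|\le B|u|^j$ with $j\le2$, eq. (A.3) yields
$$
\big|\langle g\rangle^{\displaystyle\cdot}\big|\lesssim\sigma^{-j}\Big[B+A\Big(\frac D\sigma+\frac{hT}{\sigma^2}\Big)\Big].
$$
We apply this to the four functions in $\mathcal E$ and $\mathcal F$, and simplify with eq. (A.1).

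| $g$ | $j$ | $A$ | $B$ | bound on the derivative of $\langle g\rangle$, up to a constant |
|---|---|---|---|---|
| $g_1$ | 1 | $\tau\sigma$ | $2\tau D$ | $\tau D/\sigma+\tau hT/\sigma^2$ |
| $\ell$ | 1 | $\tau\sqrt h$ | $2\sqrt h\,(D+T)$ | $\sqrt h\,(D+T)/\sigma$ |
| $\ell\ell^{\rm T}$ | 2 | $\tau^2h$ | $4\tau h(D+T)$ | $\tau h(D+T)/\sigma^2$ |
| $g_2$ | 1 | $2\tau^2$ | $4\tau T$ | $\tau(D+T)/\sigma$ |

Eq. (A.3) also gives $|\langle\ell\rangle|\lesssim\tau\sqrt h/\sigma$. By the product rule,
$$
\|\dot{\mathcal E}\|_F\lesssim\frac{\tau D}{\sigma}+\frac{\tau hT}{\sigma^2}\le\eta D+\eta^2\frac{\tau_1}{h}T,\qquad
|\dot{\mathcal F}|\lesssim\frac{h}{\sigma}(D+T)\le\eta(D+T).\tag{A.5}
$$

**Comparison of the endpoints.** The first identity in eq. (A.4) gives $D=\|\mathcal E_1-\mathcal E_0\|_F$. For small $\eta$, the term $\eta D$ in eq. (A.5) can be absorbed, and we find
$$
D\lesssim\eta^2\,\frac{\tau_1}{h}\,T\le\eta^2T.\tag{A.6}
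$$

For the second identity we use the sign of the main change in $|n|^2$. Let $n'=-(I-R_0/\tau_1)b$. The matrices $I-R_0/\tau_1\succeq I-R_0/\tau_0\succeq0$ commute, so $|n'|\ge|n_0|$. Moreover, $|n_1-n'|\le\sqrt h\,D/\tau_1$, and both $n_1$ and $n'$ have norm at most $\sqrt h$. Hence
$$
|n_1|^2-|n_0|^2\ge-2hD/\tau_1 .
$$
Subtracting the second identity in eq. (A.4) at the two endpoints, and using eqs. (A.5) and (A.6), we conclude that
$$
2T\le\frac{2hD}{\tau_1}+|\mathcal F_1-\mathcal F_0|\lesssim\eta T .
$$
For a sufficiently small absolute constant $\eta$, this forces $T=0$. Eq. (A.6) then gives $D=0$. Since $\Theta_i=R_i^{-1}-\tau_i^{-1}I$, we obtain $\Theta_0=\Theta_1$. ∎
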